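\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}

\title{\LARGE \bf
Exact Worst-Case Convergence of Dynamic Programming\\ and Value Iteration for LTL Surrogate Reward
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning for a Linear Temporal Logic (LTL) objective on a Markov Decision Process (MDP) can be done by dynamic programming on a surrogate reward with two discount factors. When one factor equals $1$, Xuan and Wang proved an exponential error bound for a fixed policy and left value iteration open. This work determines the worst-case error exactly. After any number of updates, the error of policy evaluation and of value iteration is at most the error on one explicit Markov chain. The resulting rate improves the earlier one by a factor linear in the number of rejecting states, and by an exponential factor when few states have small transition probabilities. We also find, up to a universal constant, how many updates are needed to approximate the satisfaction probability itself. Varying the discount factors between updates greatly reduces this number for policy evaluation, but not for value iteration.
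\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) \cite{pnueli} specifies long-running tasks of autonomous systems, such as patrolling several regions while avoiding others. On a Markov decision process (MDP), a product with a limit-deterministic B\"uchi automaton reduces such a task to visiting a set of accepting states infinitely often \cite{sickert}. Model checking solves the reduced problem by a graph analysis followed by a reachability computation \cite{baier}.

Surrogate rewards remove the graph analysis \cite{hahn,bozkurt}. We study the reward of \cite{bozkurt}, which discounts by $\gamma_B$ at accepting states and by $\gamma$ elsewhere. The choice $\gamma=1$ avoids penalizing the time between accepting visits \cite{voloshin,shao}. However, the Bellman equation can then have many solutions \cite{uniqueness}, and its operator is not a contraction.

Xuan and Wang \cite{source} showed that dynamic programming for a fixed policy still converges exponentially when $\gamma=1$. Their proof finds one contraction in each block of consecutive updates. They asked whether the result extends to value iteration. Convergence of value iteration from zero is classical for nonnegative rewards \cite{puterman}, so the issue is its rate. Their later work \cite{cosafe} treats co-safe objectives by model-free policy iteration.

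Rates are better understood for reachability. Haddad and Monmege \cite{haddad} give a block-wise bound after a graph transformation of the MDP. The work closest to ours is by Ibsen-Jensen and Miltersen \cite{ibsen}. For reachability games whose random moves are fair coin tosses, they prove that waiting for a run of heads is the slowest instance for a variant of value iteration. We take from them the use of such a chain as the extremal instance, and the idea of ordering states by progress toward the target. Their theorem does not cover unequal probabilities, or rewards collected over repeated visits.

This work gives the exact worst-case error for the surrogate reward at every update, with a separate probability bound for each state. It holds for policy evaluation, value iteration and turn-based games. In place of a contraction, the proof compares the error state by state with the error on a \emph{reset chain}. We then bound the distance from the iterates to the satisfaction probability, and prove matching lower bounds against all schedules of the two discount factors.

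\section{Preliminaries}

This section fixes the model, the surrogate reward and the standard facts that we use.

\subsection{MDPs with B\"uchi objectives}

\begin{definition}
An MDP with B\"uchi objective consists of a finite state set $S$, finite nonempty action sets $A(s)$, a distribution $P(s,a,\cdot)$ on $S$ for each $s\in S$ and $a\in A(s)$, and a set $B\subseteq S$ of accepting states. The other states are rejecting.
\end{definition}

A path $\sigma=\sigma[0]\sigma[1]\cdots$ is \emph{satisfying} if it visits $B$ infinitely often. Let $\mathbb{P}_\pi(s)$ be the probability of this event from $s$ under a policy $\pi$, and let $\mathbb{P}^*=\sup_\pi\mathbb{P}_\pi$. A memoryless deterministic policy attains the supremum \cite{baier}.

Such a policy induces a Markov chain (MC), which we regard as an MDP with one action per state. Almost every path of an MC enters a bottom strongly connected component (BSCC) and visits all its states infinitely often. A BSCC is rejecting if it is disjoint from $B$.

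\subsection{Surrogate reward and its Bellman operator}

For $0\le\gamma_B<\gamma\le1$, the reward and the discount are
\[
(R(s),\Gamma(s))=\begin{cases}(1-\gamma_B,\ \gamma_B)&s\in B,\\(0,\ \gamma)&s\notin B.\end{cases}
\]
The return of a path is $\sum_{t\ge0}R(\sigma[t])\prod_{u<t}\Gamma(\sigma[u])$, and $V_\pi$ is its expectation. Write $\mu U=\sum_{s'}\mu(s')U(s')$ and $\mathcal{P}(s,a)=\{P(s,a,\cdot)\}$. The Bellman operator is
\begin{equation}\label{eq:F}
(FU)(s)=R(s)+\Gamma(s)\max_{a\in A(s)}\ \min_{\mu\in\mathcal{P}(s,a)}\mu U .
\end{equation}
The update $U_{(k+1)}=FU_{(k)}$ is policy evaluation on an MC and value iteration on an MDP.

Let $\mathbb{O}$ and $\mathbb{I}$ be the all-zero and all-one vectors. The map $F$ is monotone and continuous, and it preserves $[0,1]^S$. Hence $F^k\mathbb{O}$ increases to a fixed point $V$, and
\begin{equation}\label{eq:least}
U\ge\mathbb{O}\ \text{ and }\ FU\le U\quad\Longrightarrow\quad V\le U .
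\end{equation}
An action is \emph{greedy} at $s$ if it attains the maximum in $(FV)(s)$.

As in \cite{hahn}, discounting can be read as stopping. A path stops with success with probability $1-\gamma_B$ at each accepting state, and with failure with probability $1-\gamma$ at each rejecting state. Its return is its probability of success. On an MDP, $V$ is therefore a maximal reachability probability, so $V=\sup_\pi V_\pi$ and a memoryless deterministic policy attains it \cite{baier}.

\begin{remark}
The minimum in \eqref{eq:F} is trivial for an MDP. Theorem~\ref{thm:main} and its proof allow each $\mathcal{P}(s,a)$ to be any finite nonempty set of distributions, from which an adversary chooses. This includes turn-based stochastic games. We use the word \emph{model} for this general case.
\end{remark}

\section{Problem Formulation and main result}

This section recalls the known guarantee, defines the reset chain and states our results.

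\subsection{Open questions on the convergence rate}

Consider an MC with $n'$ rejecting states outside its rejecting BSCCs, whose positive transition probabilities are at least $\varepsilon$. For $U_{(0)}=\mathbb{O}$, Theorem~1 of \cite{source} bounds $\norm{U_{(k)}-V}$ by $\gamma^k\norm{V}$ if $\gamma<1$, and by
\begin{equation}\label{eq:old}
\big(1-(1-\gamma_B)\varepsilon^{n'}\big)^{\lfloor k/(n'+1)\rfloor}\norm{V}
\end{equation}
if $\gamma=1$.

The contraction behind \eqref{eq:old} fails for value iteration. Give a rejecting state two actions: a self-loop, and a fair coin toss between an accepting sink and a rejecting sink. Fix the sinks at $1$ and $0$. When $\gamma=1$, every number in $[1/2,1]$ solves the Bellman equation at this state, so no power of $F$ contracts.

\begin{quote}
\textbf{Problem Formulation:} Find the best possible bound on $\norm{U_{(k)}-V}$ for policy evaluation and value iteration. Then find how many updates are needed to guarantee $\norm{U_{(k)}-\mathbb{P}^*}\le\delta$ under the best choice of discount factors.
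\end{quote}

\subsection{Profiles and the reset chain}

Split the rejecting states into
\[
Z=\{s\notin B:V(s)=0\},\quad Y=\{s\notin B:V(s)>0\}.
\]
These sets appear only in the analysis. In an MC, $Z$ contains the rejecting BSCCs, so $|Y|\le n'$. Let $\varepsilon_s$ be the smallest positive transition probability out of $s$, over all actions. It lies in $(0,1/2]\cup\{1\}$.

\begin{definition}
A \emph{profile} is a sequence $p=(p_1,\dots,p_n)$ in $(0,1/2]\cup\{1\}$ with $p_1\ge\dots\ge p_n$. A model \emph{fits} $p$ if there is an injection $\iota:Y\to\{1,\dots,n\}$ with $\varepsilon_s\ge p_{\iota(s)}$ for all $s\in Y$.
\end{definition}

Every model fits the sorted list of its own $\varepsilon_s$, $s\in Y$.

\begin{definition}
For $p\in(0,1]^n$, the \emph{reset chain} $\mathcal{R}(p)$ has states $0,\dots,n$, of which only $n$ is accepting. For $1\le j\le n$, state $j-1$ moves forward to $j$ with probability $p_j$ and otherwise moves to $0$. State $n$ moves to $0$.
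\end{definition}

With $q_0=1$ and $q_j=p_1\cdots p_j$, set
\[
\theta=\frac{\gamma_B}{\gamma},\qquad \lambda=\frac{q_0+q_1+\dots+q_n}{q_n}.
\]
Define $e_k=e_k(p)$ by $e_0=\dots=e_n=1$ and, for $k>n$,
\begin{equation}\label{eq:rec}
e_k=\sum_{j=1}^n(q_{j-1}-q_j)\,e_{k-j}+\theta q_n\,e_{k-n-1}.
\end{equation}

\subsection{Overview on main result}

\begin{theorem}\label{thm:main}
Let $0\le\gamma_B<\gamma\le1$ and let $p$ be a profile.
\begin{itemize}
\item For every model that fits $p$, every $\mathbb{O}\le U_{(0)}\le V$ and every $k\ge0$,
\begin{equation}\label{eq:main}
\norm{U_{(k)}-V}\le\gamma^k e_k\,\norm{U_{(0)}-V}.
\end{equation}
\item The MC $\mathcal{R}(p)$ fits $p$ and gives equality in \eqref{eq:main} for all $k$ when $U_{(0)}=V-(\min_sV(s))\mathbb{I}\ne V$. If $\gamma=1$, this initialization is $\mathbb{O}$. For any $\gamma$, its error from $U_{(0)}=\mathbb{O}$ is at least $\gamma^{\lambda-1}$ times the right side of \eqref{eq:main}.
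\item For $k\ge n$,
\begin{equation}\label{eq:two}
\theta^{k/\lambda}\le e_k\le\Big(1-\frac{1-\theta}{\lambda}\Big)^{k-n}.
\end{equation}
\end{itemize}
\end{theorem}

Thus the factor $\gamma^ke_k$ cannot be lowered for any $k$ or any parameters. It is the same for MCs, MDPs and games. In the parameters of \cite{source}, we obtain the following.

\begin{corollary}\label{cor:uniform}
Let $\gamma=1$ and $U_{(0)}=\mathbb{O}$. Suppose all positive transition probabilities are at least $\varepsilon\in(0,1/2]$, and $n\ge|Y|$. Then for $k\ge n$,
\[
\norm{U_{(k)}-V}\le\big(1-(1-\gamma_B)(1-\varepsilon)\varepsilon^{n}\big)^{k-n}\norm{V}.
\]
For an MC, it suffices that $n$ is at least the largest graph distance from a state to $B\cup Z$.
\end{corollary}

For $n=n'$, the decay per update is about $(1-\varepsilon)(n'+1)$ times that of \eqref{eq:old}. Theorem~\ref{thm:main} further replaces $\varepsilon^{n'}$ by $\prod_{s\in Y}\varepsilon_s$, which can be exponentially larger.

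The bound also holds for a policy read off from the iterates. We use the rule, known for reachability \cite{forejt}, of changing an action only upon strict improvement.

\begin{corollary}\label{cor:policy}
Run $k$ updates from $\mathbb{O}$ on an MDP that fits $p$. Let $\pi(s)$ be a maximizing action in the last update that strictly increased the entry of $s$, or any action if there was none. Then $V_\pi\ge U_{(k)}$, and so $\norm{V_\pi-V}\le\gamma^ke_k\norm{V}$.
\end{corollary}

We next turn from $V$ to $\mathbb{P}^*$. Raising $\gamma_B$ brings the two closer but slows the updates, so one may try to change the discounts along the way. A \emph{schedule} of length $k$ assigns a pair $(\gamma_B,\gamma)\in[0,1]^2$, with its reward $1-\gamma_B$, to each of $k$ updates started at $\mathbb{O}$.

Consider all MDPs with at most $n+1$ states whose positive transition probabilities are at least $\varepsilon$. Let $K^{\rm var}_{\rm MDP}$ be the least length of a single schedule that gives $\norm{U_{(k)}-\mathbb{P}^*}\le\delta$ on all of them. Define $K^{\rm var}_{\rm MC}$ in the same way for MCs. Define $K^{\rm const}_{\rm MDP}$ and $K^{\rm const}_{\rm MC}$ by allowing only constant schedules.

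\begin{theorem}\label{thm:prob}
Let $n\ge2$, $0<\varepsilon\le1/2$ and $0<\delta\le1/32$. Put $\lambda=\sum_{j=0}^n\varepsilon^{-j}$ and $\Lambda=\lambda^2\delta^{-1}\ln(1/\delta)$.
\begin{itemize}
\item Each $K\in\{K^{\rm const}_{\rm MC},K^{\rm const}_{\rm MDP},K^{\rm var}_{\rm MDP}\}$ satisfies
\begin{gather}
\Lambda/2048\le K\le n+\lceil\Lambda\rceil,\label{eq:K}\\
\liminf_{\delta\to0}K/\Lambda\ge1-3\varepsilon^{\lfloor n/2\rfloor}.\label{eq:const}
\end{gather}
The constant choice $\gamma=1$, $\gamma_B=1-\delta/\lambda$ achieves the upper bound.
\item In contrast,
\begin{equation}\label{eq:Kmc}
\tfrac14\lambda\ln\tfrac1\delta\le K^{\rm var}_{\rm MC}\le2\big(n+\lceil\lambda\ln\tfrac1\delta\rceil\big).
\end{equation}
\end{itemize}
\end{theorem}

For value iteration, this constant choice is therefore optimal among all schedules, up to a factor that tends to $1$ as $\delta\to0$ and then $n\to\infty$.

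\section{Comparison with the reset chain and proof of the main result}

We first analyze the reset chain. Then we assign each state of a model a level in a reset chain, and bound its error by the error at that level.

\subsection{Error on the reset chain}

Take any $p\in(0,1]^n$, not necessarily sorted. Let $N_k$ count the visits of $\mathcal{R}(p)$ to $n$ at times $0,\dots,k-1$. Put $y_k(j)=\E_j[\theta^{N_k}]$, where $j$ is the initial state and $0^0=1$. Then $y_0=\mathbb{I}$ and
\begin{equation}\label{eq:y}
\begin{aligned}
y_{k+1}(n)&=\theta\,y_k(0),\\
y_{k+1}(j-1)&=p_jy_k(j)+(1-p_j)y_k(0).
\end{aligned}
\end{equation}
The stationary distribution is proportional to $(q_0,\dots,q_n)$, so state $n$ has mass $1/\lambda$. Its mean return time is $\lambda$, and the mean time from $0$ to $n$ is $\lambda-1$.

\begin{lemma}\label{lem:reset}
We have $e_k=y_k(0)\ge y_k(1)\ge\dots\ge y_k(n)$, and \eqref{eq:two} holds.
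\end{lemma}
\begin{proof}
From $0$, we have $N_k=0$ for $k\le n$. For $1\le j\le n$, the first return to $0$ takes $j$ steps and misses $n$ with probability $q_{j-1}-q_j$. With the remaining probability $q_n$, it takes $n+1$ steps and visits $n$ once. Hence $y_k(0)$ satisfies \eqref{eq:rec} and equals $e_k$.

A path from $j-1$ makes no accepting visit before the time $T$ at which it first reaches $j$. Since $y_k(j)$ is nonincreasing in $k$,
\[
y_k(j-1)=\E\big[y_{\max(k-T,0)}(j)\big]\ge y_k(j).
\]

It follows that $e_k$ is at least the mean of $\theta^{N_k}$ for the stationary chain. There $\E N_k=k/\lambda$, and Jensen's inequality gives the lower bound in \eqref{eq:two}.

The upper bound is an equality if $n=0$. Otherwise, let $r=1-(1-\theta)/\lambda\in(0,1)$ and $z=1/r$. Summation by parts gives
\begin{align*}
f(z)&:=\sum_{j=1}^n(q_{j-1}-q_j)z^j+\theta q_nz^{n+1}\\
&=1+(z-1)\sum_{j=0}^nq_jz^j-(1-\theta)q_nz^{n+1}.
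\end{align*}
Here $z-1=z(1-\theta)/\lambda$ and $\sum_jq_jz^j\le\lambda q_nz^n$, so $f(z)\le1$. The inequality $e_k\le r^{k-n}$ is clear for $k\le n$. For $k>n$, induction and \eqref{eq:rec} give $e_k\le r^{k-n}f(z)\le r^{k-n}$.
\end{proof}

The next lemma shows that the chain is slowest when its least likely moves come last.

\begin{lemma}\label{lem:sort}
If $p$ is nonincreasing and $p'$ is a permutation of $p$, then $e_k(p')\le e_k(p)$ for all $k$.
\end{lemma}
\begin{proof}
Cut a path from $0$ into excursions, each starting at a visit to $0$. An excursion can be generated from a uniform $u\in(0,1)$: it visits $0,1,\dots,J$, where $J=\max\{j:u\le q_j\}$.

Generate both chains from the same independent uniforms. The partial products satisfy $q_j\ge q'_j$ and $q_n=q'_n$. Thus the same excursions end at $n$ in both chains, and every excursion is at least as long under $p$. So the $i$th accepting visit occurs no earlier under $p$, for every $i$. This gives $N_k\le N'_k$ and $\theta^{N_k}\ge\theta^{N'_k}$.
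\end{proof}

\subsection{Levels and state-by-state comparison}

\begin{definition}
Let $p\in(0,1]^n$. A \emph{$p$-ladder} is a map $\ell:S\to\{0,\dots,n\}$ that equals $n$ exactly on $B\cup Z$, such that each $s\in Y$ has a greedy action $a_s$ with
\[
\mu\{s':\ell(s')>\ell(s)\}\ge p_{\ell(s)+1}\quad\text{for all }\mu\in\mathcal{P}(s,a_s).
\]
\end{definition}

A greedy action may make no progress, as the self-loop in Section~III-A shows. Property \eqref{eq:least} lets us find greedy actions that do.

\begin{lemma}\label{lem:ladder}
A model that fits $p$ has a $p'$-ladder for some permutation $p'$ of $p$.
\end{lemma}
\begin{proof}
We claim that every nonempty $W\subseteq Y$ contains a state $s$ with a greedy action $a$ such that $\mu(S\setminus W)>0$ for all $\mu\in\mathcal{P}(s,a)$.

Suppose not. Let $v=\max_WV>0$, and let $W'\subseteq W$ be the set where this maximum is attained. For $s\in W'$ and any greedy $a$, some $\mu\in\mathcal{P}(s,a)$ is supported on $W$. Then
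\[
v=V(s)\le\gamma\,\mu V\le\gamma v,
\]
so $\gamma=1$ and $\mu$ is supported on $W'$.

Choose $\eta\in(0,v]$ so that $\min_{\mu\in\mathcal{P}(s,a)}\mu V\le v-\eta$ for every non-greedy action $a$ at every $s\in W'$. Let $V'$ equal $v-\eta$ on $W'$ and $V$ elsewhere. At $s\in W'$, every action has $\min_\mu\mu V'\le v-\eta$. For a greedy action this uses the distribution supported on $W'$, and for the others it uses $V'\le V$. Outside $W'$ we have $FV'\le FV=V'$. Thus $FV'\le V'$, which contradicts \eqref{eq:least} and proves the claim.

Start with $W=Y$ and repeatedly remove a state given by the claim. If $s$ is the $i$th state removed, set $\ell(s)=n-i$ and $p'_{n-i+1}=p_{\iota(s)}$. Fill the other positions of $p'$ with the unused entries of $p$. When $s$ is removed, all states outside $W$ have a higher level. Its action reaches them with positive probability, hence with probability at least $\varepsilon_s\ge p_{\iota(s)}$.
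\end{proof}

\begin{lemma}\label{lem:compare}
Suppose a model has a $p$-ladder $\ell$ and $\mathbb{O}\le U_{(0)}\le V$. Put $D_{(k)}=V-U_{(k)}$ and $\Delta=\norm{D_{(0)}}$. Then for all $s$ and $k$,
\[
0\le D_{(k)}(s)\le\Delta\gamma^k\,y_k(\ell(s)).
\]
\end{lemma}
\begin{proof}
Monotonicity gives $\mathbb{O}\le U_{(k)}\le V$. Hence $D_{(k)}\ge\mathbb{O}$, and $D_{(k)}$ vanishes on $Z$. We prove the upper bound by induction. The case $k=0$ is clear.

Take $a=a_s$ if $s\in Y$, and any greedy $a$ if $s\in B$. Let $\mu\in\mathcal{P}(s,a)$ minimize $\mu U_{(k)}$. Then $V(s)\le R(s)+\Gamma(s)\mu V$ and $U_{(k+1)}(s)\ge R(s)+\Gamma(s)\mu U_{(k)}$, so
\[
D_{(k+1)}(s)\le\Gamma(s)\,\mu D_{(k)}.
\]
For $s\in B$, Lemma~\ref{lem:reset} bounds the right side by $\gamma_B\Delta\gamma^ky_k(0)=\Delta\gamma^{k+1}y_{k+1}(n)$.

For $s\in Y$ with $\ell(s)=j-1$, the distribution $\mu$ puts mass $w\ge p_j$ on levels $j$ and above. By the ordering in Lemma~\ref{lem:reset},
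\begin{align*}
D_{(k+1)}(s)&\le\Delta\gamma^{k+1}\big(wy_k(j)+(1-w)y_k(0)\big)\\
&\le\Delta\gamma^{k+1}\big(p_jy_k(j)+(1-p_j)y_k(0)\big).
\end{align*}
By \eqref{eq:y}, this equals $\Delta\gamma^{k+1}y_{k+1}(j-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:reset}, \ref{lem:ladder} and \ref{lem:compare} give $\norm{D_{(k)}}\le\Delta\gamma^ke_k(p')$ for a permutation $p'$ of $p$. Lemma~\ref{lem:sort} then gives \eqref{eq:main}. The bounds \eqref{eq:two} are part of Lemma~\ref{lem:reset}.

In $\mathcal{R}(p)$, the smallest positive probability out of $j-1$ is $p_j$, so the chain fits $p$. Its update is affine, so $D_{(k)}=H^kD_{(0)}$ for a nonnegative matrix $H$. By \eqref{eq:y}, $H^k\mathbb{I}=\gamma^ky_k$. Let $v=\min_sV(s)>0$. The choice $D_{(0)}=v\mathbb{I}$ gives $\norm{D_{(k)}}=v\gamma^ke_k$, which is equality in \eqref{eq:main}. If $\gamma=1$, then $V=\mathbb{I}$, and this choice is $U_{(0)}=\mathbb{O}$.

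Finally, let $\tau$ be the hitting time of $n$. We have $V(j)=\E_j[\gamma^\tau]V(n)$ and $\E_j\tau\le\lambda-1$. Jensen's inequality gives $v\ge\gamma^{\lambda-1}\norm{V}$. From $U_{(0)}=\mathbb{O}$ the error is $H^kV\ge v\gamma^ky_k$, which proves the remaining claim. \hfill$\blacksquare$

\subsection{Proof of Corollaries~\ref{cor:uniform} and \ref{cor:policy}}

For $p=(\varepsilon,\dots,\varepsilon)$ we have $\lambda=\sum_{j=0}^n\varepsilon^{-j}\le\varepsilon^{-n}/(1-\varepsilon)$. The first statement of Corollary~\ref{cor:uniform} follows from \eqref{eq:main} and \eqref{eq:two}. For an MC, $\ell(s)=n-\mathrm{dist}(s,B\cup Z)$ is a $p$-ladder, so Lemmas~\ref{lem:reset} and \ref{lem:compare} give the second.

For Corollary~\ref{cor:policy}, let $F_\pi$ be the operator of the MC induced by $\pi$. The iterates are nondecreasing. Let $t(s)$ be the first index with $U_{(t(s))}(s)=U_{(k)}(s)$. If $U_{(k)}(s)>0$, then
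\begin{equation}\label{eq:last}
U_{(k)}(s)=(F_\pi U_{(t(s)-1)})(s).
\end{equation}
Hence $U_{(k)}\le F_\pi U_{(k)}$.

Suppose $U_{(k)}$ has a positive maximum on a rejecting BSCC of $\pi$. Take a maximizer $s$ with the least $t(s)$. By \eqref{eq:last}, its successors already had the maximal value at index $t(s)-1$, a contradiction. So $U_{(k)}$ vanishes on the rejecting BSCCs. For every $i$,
\[
U_{(k)}\le F_\pi^iU_{(k)}=F_\pi^i\mathbb{O}+\E_\pi\Big[U_{(k)}(\sigma[i])\prod_{t<i}\Gamma(\sigma[t])\Big].
\]
Almost every path enters a rejecting BSCC or visits $B$ infinitely often. The last term therefore tends to zero, and $U_{(k)}\le V_\pi$. \hfill$\blacksquare$

\section{Discount schedules and proof of Theorem~\ref{thm:prob}}

In this section $p=(\varepsilon,\dots,\varepsilon)$, so $7\le\lambda\le2\varepsilon^{-n}$. The upper bounds follow from Theorem~\ref{thm:main}. The main lower bound comes from two models that place opposite demands on a schedule.

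\subsection{Upper bounds}

\begin{lemma}\label{lem:hit}
Consider an MC with at most $n+1$ states and positive transition probabilities at least $\varepsilon$. Let $Q$ be a set reachable from every state, with hitting time $\tau\ge0$. From any state, $\E\tau\le\lambda-1$, and $\Pr(\tau\ge k)\le\exp(-(k-n)/\lambda)$ for $k\ge n$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:main} with $B=Q$, $\gamma_B=0$, $\gamma=1$ and $U_{(0)}=\mathbb{O}$. Then $V=\mathbb{I}$ and $U_{(k)}=\Pr(\tau<k)$, so $\Pr(\tau\ge k)\le e_k$. The tail bound follows from \eqref{eq:two}. For $\theta=0$, the sum $\sum_{k\ge1}e_k$ is the mean time from $0$ to $n$ in $\mathcal{R}(p)$, which is $\lambda-1$.
\end{proof}

Take $\gamma=1$ and $\gamma_B=1-\delta/\lambda$. As in \cite{voloshin}, we bound $V_\pi-\mathbb{P}_\pi$ by counting accepting visits on paths that are not satisfying. A path with $N$ accepting visits has return $1-\gamma_B^N\le(1-\gamma_B)N$, and a satisfying path has return $1$. Under a memoryless deterministic policy, almost every non-satisfying path has $N\le\tau$, where $\tau$ is the time of entering a BSCC. Lemma~\ref{lem:hit} gives $\mathbb{P}_\pi\le V_\pi\le\mathbb{P}_\pi+\delta\mathbb{I}$. Maximizing over these policies,
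\[
\mathbb{P}^*\le V\le\mathbb{P}^*+\delta\mathbb{I}.
\]
We have $|Y|\le n$, since $Y$ is empty if $B$ is. For $k=n+\lceil\Lambda\rceil$, Theorem~\ref{thm:main} gives $V-\delta\mathbb{I}\le U_{(k)}\le V$. This proves the upper bound in \eqref{eq:K}.

For \eqref{eq:Kmc}, let $w=n+\lceil\lambda\ln(1/\delta)\rceil$. Apply $w$ updates with $(\gamma_B,\gamma)=(0,1)$, followed by $w$ updates with $(1,1)$. On an MC, $U_{(2w)}$ is the probability of visiting $B$ during the times $w,\dots,2w-1$.

A non-satisfying path with such a visit is almost surely outside the BSCCs at time $w$. A satisfying path without such a visit avoids $B\cup Z$ at all these times, where $Z$ is the set of states that cannot reach $B$. By Lemma~\ref{lem:hit}, each of these two events has probability at most $\delta$. The error is the difference of their probabilities, so its absolute value is at most $\delta$.

\subsection{Two constraints on an accurate schedule}

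Fix a schedule of length $k$. Assume that it achieves error $\delta$ on all MDPs of the class, or that it is constant and does so on all MCs of the class. Clearly $k\ge1$.

For $0\le t<k$, let $\beta_t=1-\gamma_B$ and $\alpha_t=1-\gamma$ be taken from update number $k-t$. At time $t$, toss a \emph{success coin} and a \emph{failure coin}, with heads probabilities $\beta_t$ and $\alpha_t$. All coins are independent of each other and of the path. Heads on the success coin counts when $\sigma[t]\in B$, and heads on the failure coin counts when $\sigma[t]\notin B$. The first heads that counts decides the outcome. By backward induction, $U_{(k)}$ is the maximal probability of success over time-dependent policies.

Fix $\eta\in(0,1/2]$. Let $m$ be the largest integer in $\{1,\dots,k\}$ with $\prod_{t<m-1}(1-\alpha_t)\ge1-\eta$. Define
\[
c_t=\begin{cases}-\ln(1-\beta_t)&t<m,\\0&t\ge m,\end{cases}\qquad C=\sum_{t\ge0}c_t.
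\]
We use $\infty\cdot0=0$ until Lemma~\ref{lem:window} shows that all $c_t$ are finite.

The first model is a \emph{decoy}. Let $h=\lfloor n/2\rfloor$. Take $\mathcal{R}(p)$, make state $n$ absorbing, and declare all states accepting except $h$ and $n$. Let $X_u$ denote this MC, and let $\xi_u$ indicate that $X_u$ is accepting. The decoy MDP has one more action, a self-loop at $h$, which we call waiting. Under either memoryless deterministic policy every BSCC is $\{h\}$ or $\{n\}$, so $\mathbb{P}^*=\mathbb{O}$.

\begin{lemma}\label{lem:window}
For $j=h$ and all $t\ge0$, and also for $j=t=0$,
\begin{equation}\label{eq:decoy}
\E_j\Big[1-\exp\Big(-\sum_{u\ge0}c_{t+u}\xi_u\Big)\Big]\le\frac{\delta}{1-\eta}.
\end{equation}
Moreover, with $L=\lfloor\varepsilon^{-n}/4\rfloor+1\ge\lambda/8$, any $L$ consecutive $c_t$ sum to at most $32\delta$.
\end{lemma}
\begin{proof}
Start at $j$, wait until time $t$, and never wait again. The left side of \eqref{eq:decoy} is the probability that a success coin shows heads at an accepting time before $m$. Independently, with probability at least $1-\eta$, no failure coin shows heads before time $m-1$. The two events together imply success, whose probability is at most $\delta$. This proves \eqref{eq:decoy} in the MDP case. For a constant schedule, $c_t$ is nonincreasing. Thus the case $t=0$, which uses only the MC, implies the others.

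From state $0$ and for $u<L$, we have $\Pr(X_u=h)\le\varepsilon\le1/2$, since $h\ge1$ is entered only by a forward move. Also $\Pr(X_u=n)\le u\varepsilon^n\le1/4$, since reaching $n$ takes $n$ forward moves in a row. Hence $\E_0\xi_u\ge1/4$. State $h$ moves to $0$ with probability at least $1/2$, so $\E_h\xi_{u+1}\ge1/8$.

Let $I$ be a window of $L$ consecutive times starting at $t_0$. Use \eqref{eq:decoy} with $(j,t)=(h,t_0-1)$ if $t_0\ge1$, and with $(0,0)$ otherwise. Each time in $I$ is then accepting with probability at least $1/8$. Conditioning on the first time in $I\cap[0,m)$ whose success coin shows heads, we get
\[
\tfrac18\Big(1-\exp\Big(-\sum_{t\in I}c_t\Big)\Big)\le\frac{\delta}{1-\eta}\le2\delta.
\]
Since $16\delta\le1/2$, the sum is at most $-\ln(1-16\delta)\le32\delta$.
\end{proof}

The decoy keeps the reward in every window small. The reset chain forces the total to be large.

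\begin{lemma}\label{lem:total}
$C\ge(\lambda-1)\ln\big(\eta/(2\delta)\big)$.
\end{lemma}
\begin{proof}
Start $\mathcal{R}(p)$ from its stationary distribution. Let $x_t$ indicate an accepting state at time $t$, so $\E x_t=1/\lambda$. Since $\mathbb{P}^*=\mathbb{I}$, the probability of no success is at most $\delta$. If $m=k$, Jensen's inequality gives
\[
\delta\ge\E\exp\Big(-\sum_tc_tx_t\Big)\ge\exp(-C/\lambda).
\]

If $m<k$, then with probability greater than $\eta$ some failure coin shows heads before time $m$. Condition on the first such time $T$, which is independent of the path and the success coins. There is no success if $x_T=0$ and no success coin shows heads at an accepting time before $m$. We have $\Pr(x_T=0)=1-1/\lambda\ge1/2$ and $\E[x_t\mid x_T=0]\le1/(\lambda-1)$. Jensen's inequality now gives
\[
\delta\ge\frac\eta2\exp\Big(-\frac{C}{\lambda-1}\Big).
\]
This inequality holds in both cases and is equivalent to the claim.
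\end{proof}

\subsection{Lower bounds}

Take $\eta=1/2$. Since $\delta\le1/32$, Lemmas~\ref{lem:window} and \ref{lem:total} give
\[
32\delta\lceil k/L\rceil\ge C\ge(\lambda-1)\ln\frac1{4\delta}\ge\frac\lambda4\ln\frac1\delta .
\]
In particular $\lceil k/L\rceil\ge2$, so $k\ge\frac L2\lceil k/L\rceil\ge\Lambda/2048$. This covers $K^{\rm var}_{\rm MDP}$ and $K^{\rm const}_{\rm MC}$, and $K^{\rm const}_{\rm MDP}$ is at least as large as both. Thus \eqref{eq:K} holds.

For \eqref{eq:const}, fix $\eta\in(0,1/2]$ and a positive integer $M$. Each $c_t$ is at most $32\delta$, so $\sum_{u<M}c_{t+u}\xi_u\le32M\delta$. Truncate the sum in \eqref{eq:decoy} and use $1-\exp(-x)\ge x\exp(-x)$ to get
\[
\sum_{u<M}c_{t+u}\,\E_h\xi_u\le\frac{\delta\exp(32M\delta)}{1-\eta}.
\]
For $u<M$ we have $\sum_{t<k}c_{t+u}\ge C-32M\delta$. Summing over $0\le t<k$ therefore gives
\[
(C-32M\delta)\sum_{u<M}\E_h\xi_u\le\frac{k\delta\exp(32M\delta)}{1-\eta}.
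\]
Insert Lemma~\ref{lem:total} and let $\delta\to0$. Then let $M\to\infty$ and $\eta\to0$. We obtain
\[
\liminf_{\delta\to0}\frac{K\delta}{\ln(1/\delta)}\ge(\lambda-1)\nu,\qquad\nu=\sum_{u\ge0}\E_h\xi_u .
\]

To compute $\nu$, put $\lambda_h=\sum_{j=0}^h\varepsilon^{-j}$. The mean time from $0$ to $h$ is $\lambda_h-1$, so the mean time from $h$ to $n$ is $\lambda-\lambda_h$. Each visit to $h$ is the last with probability $\varepsilon^{n-h}$. Hence
\[
\nu=\lambda-\lambda_h-\varepsilon^{-(n-h)}.
\]
Each of $1$, $\lambda_h$ and $\varepsilon^{-(n-h)}$ is at most $\varepsilon^h\lambda$, because $n-h\ge h$. Therefore $(\lambda-1)\nu\ge(1-\varepsilon^h)(1-2\varepsilon^h)\lambda^2\ge(1-3\varepsilon^h)\lambda^2$, which proves \eqref{eq:const}.

It remains to prove the lower bound in \eqref{eq:Kmc}. On $\mathcal{R}(p)$, under any schedule, $U_{(k)}(0)$ is at most the probability of $n$ consecutive heads in $k$ independent tosses of a coin with bias $\varepsilon$. Harris's inequality \cite{harris} states that decreasing events of independent tosses are positively correlated. Applying it to the at most $k$ possible positions of the run gives
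\[
\delta\ge1-U_{(k)}(0)\ge(1-\varepsilon^n)^k\ge\exp(-2k\varepsilon^n).
\]
Since $\varepsilon^n\le2/\lambda$, we get $k\ge\frac14\lambda\ln(1/\delta)$. \hfill$\blacksquare$

\section{Case Study}

We compare the bounds for $\gamma=1$, $\gamma_B=0.99$ and $U_{(0)}=\mathbb{O}$. The deterministic three-state example of \cite{source} fits $p=(1,1)$. Here \eqref{eq:rec} gives $e_k=0.99^{\lfloor k/3\rfloor}$, which agrees with \eqref{eq:old}.

Random transitions separate the two bounds. Table~\ref{tab} shows the number of updates that guarantee an error of at most $0.01\norm{V}$ when $n=n'=10$. The intervals are computed from the two sides of \eqref{eq:two}.

\begin{table}[h]
\centering
\caption{Updates needed for relative error $0.01$}\label{tab}
\begin{tabular}{cccc}
\hline
Profile & $\lambda$ & By \eqref{eq:old} & True worst case\\
\hline
$(\frac12,\dots,\frac12)$ & $2047$ & $5.2\times10^6$ & $[9.37,\,9.43]\times10^5$\\
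$(1,\dots,1,0.1)$ & $101$ & $5.1\times10^{13}$ & $[4.62,\,4.66]\times10^4$\\
\hline
\end{tabular}
\end{table}

In the first row, the gain arises because a failed attempt to reach $B$ ends after about two steps, whereas \eqref{eq:old} charges it a block of eleven. In the second row, only one state has a rare transition, whereas \eqref{eq:old} charges its probability to all ten states. The last column applies to value iteration as well as to policy evaluation.

\section{Conclusion and future work}

This work identifies the sorted reset chain as the slowest instance of dynamic programming for the LTL surrogate reward. Its error is the optimal bound at every update, for policy evaluation, value iteration and turn-based games. We also determined the order of the number of updates needed for the satisfaction probability. Discount schedules reduce this order for policy evaluation, and a single waiting action prevents the same gain for value iteration.

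Two smaller gaps remain. For $\gamma<1$ and zero initialization, \eqref{eq:main} is shown to be tight only up to the factor $\gamma^{\lambda-1}$, which does not depend on $k$. For fixed $n$, the leading constants in Theorem~\ref{thm:prob} are bounded but not identified. Sample-based updates such as Q-learning are outside the scope of this work.

\begin{thebibliography}{99}
\bibitem{pnueli} A.~Pnueli, ``The temporal logic of programs,'' in \emph{FOCS}, 1977.
\bibitem{sickert} S.~Sickert, J.~Esparza, S.~Jaax, and J.~K\v{r}et\'insk\'y, ``Limit-deterministic B\"uchi automata for linear temporal logic,'' in \emph{CAV}, 2016.
\bibitem{baier} C.~Baier and J.-P.~Katoen, \emph{Principles of Model Checking}. MIT Press, 2008, ch.~10.
\bibitem{hahn} E.~M.~Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak, ``Omega-regular objectives in model-free reinforcement learning,'' in \emph{TACAS}, 2019.
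\bibitem{bozkurt} A.~K.~Bozkurt, Y.~Wang, M.~M.~Zavlanos, and M.~Pajic, ``Control synthesis from linear temporal logic specifications using model-free reinforcement learning,'' in \emph{ICRA}, 2020.
\bibitem{voloshin} C.~Voloshin, A.~Verma, and Y.~Yue, ``Eventual discounting temporal logic counterfactual experience replay,'' in \emph{ICML}, 2023.
\bibitem{shao} D.~Shao and M.~Kwiatkowska, ``Sample efficient model-free reinforcement learning from LTL specifications with optimality guarantees,'' in \emph{IJCAI}, 2023.
\bibitem{uniqueness} Z.~Xuan, A.~K.~Bozkurt, M.~Pajic, and Y.~Wang, ``On the uniqueness of solution for the Bellman equation of LTL objectives,'' in \emph{L4DC}, 2024.
\bibitem{source} Z.~Xuan and Y.~Wang, ``Convergence guarantee of dynamic programming for LTL surrogate reward,'' arXiv:2408.05438, 2024.
\bibitem{puterman} M.~L.~Puterman, \emph{Markov Decision Processes}. Wiley, 1994, ch.~7.
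\bibitem{cosafe} Z.~Xuan and Y.~Wang, ``Exact model-free policy iteration for co-safe LTL planning,'' arXiv:2608.05047, 2026.
\bibitem{haddad} S.~Haddad and B.~Monmege, ``Interval iteration algorithm for MDPs and IMDPs,'' \emph{Theoretical Computer Science}, vol.~735, 2018.
\bibitem{ibsen} R.~Ibsen-Jensen and P.~B.~Miltersen, ``Solving simple stochastic games with few coin toss positions,'' in \emph{ESA}, 2012, arXiv:1112.5255.
\bibitem{forejt} V.~Forejt, M.~Kwiatkowska, G.~Norman, and D.~Parker, ``Automated verification techniques for probabilistic systems,'' in \emph{SFM}, 2011.
\bibitem{harris} T.~E.~Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
\end{thebibliography}

\end{document}
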